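# Detecting Spillovers in Cluster Randomized Trials with Noncompliance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cluster randomized trial (CRT) with noncompliance, the instrumental variables estimand mixes the effect on compliers with spillover effects on noncompliers. We ask when the trial can show that such spillovers exist. For binary outcomes and clusters of size $n$, we prove that the testable implications of no spillover are a system of inequalities indexed by the alternating sign matrices of order $n+2$. We count the inequalities that cannot be dropped. There are $4, 20, 245, 5326,\ldots$ of them, the first four being the classical instrumental inequalities, and asymptotically almost every matrix is needed. The whole system can nevertheless be tested by bipartite matching. Finally, we determine, up to constants and for every cluster size of at least four, the smallest violation that any test can detect. In large clusters, measured as a fraction of individuals, it is $J^{-1/2}$ under one-sided noncompliance and $J^{-1/3}$ under two-sided noncompliance, where $J$ is the number of clusters.

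## 1. Introduction

Many public health interventions are randomized to households, schools or villages, whose members then decide individually whether to take the treatment. Those who refuse may still be affected by those who accept. Kang and Keele (2018) showed that the usual instrumental variables (IV) ratio then combines a total effect among compliers with spillover effects among always-takers and never-takers, and that none of these components can be estimated without bias. They also observed that, with a binary outcome, a ratio above one forces a nonzero spillover. So a CRT can sometimes establish a spillover that it cannot measure. Our goal is to find all the ways in which it can do so.

Work on noncompliance and interference in CRTs has concentrated on the size of the effects, through models (Forastiere, Mealli and VanderWeele, 2016; Bhandari, Li and Daniels, 2026) or bounds (Park and Kang, 2023). Conditional randomization tests for interference (Aronow, 2012; Athey, Eckles and Imbens, 2018) hold a unit's treatment fixed while varying that of its peers, which the investigator in a CRT cannot do. The closest work concerns IV validity. Balke and Pearl (1997) and Kitagawa (2015) give the testable implications for individual-level data, and Kwon and Roth (2026) turn their violation into a bound on the number of affected noncompliers. Boushehrian et al. (2026) count such inequalities for categorical outcomes. For general restrictions, including some on interference, Kaido and Ponomarev (2025) generate inequalities by a graph algorithm. With a binary instrument, sharpness rests on the coupling theorems of Strassen (1965) and Artstein (1983). To our knowledge, the form, number and statistical cost of the inequalities for a whole cluster sharing one instrument have not been studied.

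Here, we obtain three sets of results. First, we show that no spillover is a stochastic ordering of cluster-level $2\times2$ tables, and that the underlying partial order is the one known in combinatorics to generate the alternating sign matrices (Elkies et al., 1992; Lascoux and Schützenberger, 1996; Striker, 2011). This gives every inequality in closed form. Second, we count the essential inequalities exactly. We also show that they can establish a spillover in every cluster when analyses of individuals, pairs or even nearly half of each cluster find none. Third, we derive the minimax detection boundaries and show that randomization tests attain them.

## 2. Preliminaries: Notation and Assumptions

A deworming trial, like the one analyzed by Kang and Keele (2018), serves as a running example. Medication is offered to all children in randomly chosen clusters, some children do not take it, and the outcome is being free of infection. The question is whether any child who refuses is affected by the children who accept.

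### 2.1. Notation and Potential Outcomes

There are $J$ clusters of $n$ individuals, and $N=nJ$. Unequal sizes are discussed in Section 4.1. Cluster $j$ has assignment $Z_j\in\{0,1\}$. Under assignment $z$, its member $i$ has treatment receipt $D_{ji}^{(z)}\in\{0,1\}$ and outcome $Y_{ji}^{(z)}\in\{0,1\}$. The outcome may depend on the receipts of everyone in the cluster, but not on other clusters. All potential outcomes are fixed, and we call their collection a *population*. An individual is a complier (CO), always-taker (AT) or never-taker (NT) if $(D^{(0)}_{ji},D^{(1)}_{ji})$ is $(0,1)$, $(1,1)$ or $(0,0)$, respectively.

### 2.2. Assumptions

We keep the numbering of Kang and Keele (2018).

- **(A1)** *Randomization.* A uniformly random set of $m$ clusters is assigned to treatment, where $0<m<J$.
- **(A2)** *Nonzero first stage.* $\tau_D=N^{-1}\sum_{j,i}(D_{ji}^{(1)}-D_{ji}^{(0)})\neq0$.
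- **(A3)** *Network exclusion.* Assignment affects outcomes only through the receipts in the cluster.
- **(A4)** *Monotonicity.* $D_{ji}^{(0)}\le D_{ji}^{(1)}$ for everyone.
- **(A5)** *Stratified interference.* Peers' receipts matter only through their sum.

One-sided noncompliance, **(A4.1)**, is the special case of (A4) in which $D_{ji}^{(0)}=0$ for everyone. The hypothesis of no spillover on noncompliers is

$$H_0:\quad Y_{ji}^{(1)}=Y_{ji}^{(0)}\ \text{ for every always-taker and never-taker.}$$

A *null population* is one that satisfies (A4) and $H_0$. Its values $D^{(z)}_{ji},Y^{(z)}_{ji}$ can be reproduced by letting each outcome depend on own receipt alone. In a CRT, testing $H_0$ is therefore the same as testing for no interference at all. A rejection is evidence of spillover provided (A3) and (A4) hold.

### 2.3. Review: The IV Ratio and the Instrumental Inequalities

Let $\tau_Y$ be the average effect of assignment on the outcome and let $\tau=\tau_Y/\tau_D$. Kang and Keele (2018) show that

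$$\tau=\overline{\rm TE}^{\rm CO}+\frac{N^{\rm AT}}{N^{\rm CO}}\overline{\rm PE}^{\rm AT}+\frac{N^{\rm NT}}{N^{\rm CO}}\overline{\rm PE}^{\rm NT},$$

where the barred terms average $Y^{(1)}_{ji}-Y^{(0)}_{ji}$ within each type and $N^{\rm CO},N^{\rm AT},N^{\rm NT}$ count the types. Under $H_0$, the last two terms vanish.

Let $p_z(d,y)$ be the fraction of individuals with receipt $d$ and outcome $y$ under assignment $z$. Null populations obey the four classical inequalities

$$p_1(0,y)\le p_0(0,y),\qquad p_0(1,y)\le p_1(1,y),\qquad y=0,1.\tag{1}$$

Write $\Delta_{\rm ind}$ for the sum of their violations. It is a lower bound on the fraction of individuals for whom $H_0$ fails, and it is sharp when only $p_0$ and $p_1$ are known (Kwon and Roth, 2026).

## 3. Testable Implications

### 3.1. Cluster Tables

A CRT also records which individuals belong together. The *table* of a cluster is $x=(x_{00},x_{01},x_{10},x_{11})$, where $x_{dy}$ counts the members with receipt $d$ and outcome $y$. Let $\mathcal X_n$ be the set of tables with total $n$. If members are listed in random order and there are no covariates, the table contains all the information in the cluster's data.

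Let $X_j^{(z)}$ be the table of cluster $j$ under assignment $z$, and let $P_z$ be the empirical distribution of $X_1^{(z)},\ldots,X_J^{(z)}$. The trial provides a random sample from each of $P_0$ and $P_1$. We call $(P_0,P_1)$ *compatible* with $H_0$ if it arises from some null population.

Let $r(x)=x_{10}+x_{11}$ be the number treated. Let $\delta(x,x')=\frac12\|x-x'\|_1$, the least number of people who must change cells to turn $x$ into $x'$. The Wasserstein distance between the arms, per individual, is

$$W=\min_\pi\frac1N\sum_{j}\delta\big(X_j^{(0)},X_{\pi(j)}^{(1)}\big),$$

where $\pi$ ranges over permutations of the clusters. Finally, define a partial order by

$$x\preceq x'\iff x'_{0y}\le x_{0y}\ \text{ and }\ x_{1y}\le x'_{1y}\ \text{ for }y=0,1.$$

A set $U$ of tables is an *up-set* if $x\in U$ and $x\preceq x'$ imply $x'\in U$. Its complement is a *down-set*. A set is *connected* if it is nonempty and any two of its tables are joined within it by a sequence of comparable pairs.

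### 3.2. The Inequalities Are Indexed by Alternating Sign Matrices

An alternating sign matrix (ASM) is a square matrix with entries in $\{0,1,-1\}$ such that, in every row and column, the nonzero entries alternate in sign and sum to one. The number of ASMs of order $p$ is (Zeilberger, 1996)

$$a_p=\prod_{i=0}^{p-1}\frac{(3i+1)!}{(p+i)!}=1,\,2,\,7,\,42,\,429,\ldots\qquad(p=1,2,\ldots).\tag{2}$$

For an ASM $M$ of order $n+2$, let $R_M(i,k)$ be the sum of the entries in its upper left $i\times k$ block, and define

$$U_M=\big\{x\in\mathcal X_n:\ x_{11}\ge R_M(1+x_{11}+x_{01},\ 1+x_{11}+x_{00})\big\}.$$

The row index is one plus the number of members with $Y=1$. The column index is one plus the number with $Y=D$.

**Theorem 1.** *The map $M\mapsto U_M$ is a bijection from the ASMs of order $n+2$ to the up-sets of $\mathcal X_n$. The following are equivalent.*

1. *$(P_0,P_1)$ is compatible with $H_0$.*
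2. *For every ASM $M$ of order $n+2$,*
$$P_0(U_M)\le P_1(U_M).\tag{3}$$
3. *$W=\tau_D$.*

When $n=1$ there are seven matrices. The identity and its mirror image give trivial inequalities, the matrix containing $-1$ gives $\tau_D\ge0$, and the other four give (1). Statement 3 says that the two arms must be exactly as far apart as the compliance rate. In general $W\ge\tau_D$, and any excess is movement that the compliers cannot account for.

Under one-sided noncompliance, the system reduces to Artstein's inequalities for a random interval.

**Corollary 1.** *Under (A4.1), $(P_0,P_1)$ is compatible with $H_0$ if and only if, for all integers $0\le s\le t\le n$,*

$$P_1(x_{01}\ge s,\ x_{00}\ge n-t)\le P_0(s\le x_{01}\le t).\tag{4}$$

### 3.3. Almost None of the Inequalities Can Be Dropped

Call an inequality in (3) *essential* if some pair $(P_0,P_1)$, with some number of clusters, violates it and no other. Define $b_1,b_2,\ldots=1,3,22,280,5738,187829,\ldots$ by the formal power series identity

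$$\sum_{k\ge0}a_{k+1}t^k=\Big(1-t-\sum_{k\ge1}b_kt^k\Big)^{-1}.\tag{5}$$

**Theorem 2.**

*(a) The inequality for $M$ is essential if and only if $U_M$ and its complement are both connected. The essential inequalities imply all the others.*

*(b) For $n\ge2$, the number of essential inequalities is*

$$F_n=2\sum_{k=1}^{n+1}(n+2-k)\,b_k-a_{n+2}.$$

*(c) As $n\to\infty$, $F_n\sim a_{n+2}=(3\sqrt3/4)^{n^2+o(n^2)}$. Moreover, for all but a vanishing fraction of the matrices $M$, some population satisfying (A2)–(A5), with a complier in every cluster, violates the inequality for $M$ and no other.*

Part (a) is a version of the connectivity criterion for core-determining classes (Luo and Wang, 2018). Part (c) says that almost every matrix is the only witness to some real spillover. The first counts are as follows.

| Cluster size $n$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| All inequalities | 7 | 42 | 429 | 7,436 | 218,348 |
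| Essential inequalities | 4 | 20 | 245 | 5,326 | 182,160 |

One might hope that checking pairs or triples of members would catch any large violation. It does not.

**Theorem 3.** *For each $n\ge5$, there are two populations satisfying (A2)–(A5) and (A4.1) with the following properties. The first is null. In the second, no control table precedes any treated table, so $(P_0,P_1)$ implies a spillover in every cluster. Yet under either assignment, the receipts and outcomes of $\lfloor(n-3)/2\rfloor$ randomly chosen members of a random cluster have the same joint distribution in both populations.*

### 3.4. Nonparametric Bounds on the Extent of Spillover

Theorem 1 suggests two measures of the distance from $H_0$:

$$\Gamma=\max_M\{P_0(U_M)-P_1(U_M)\},\qquad\Delta=W-\tau_D.$$

**Corollary 2.** *Under (A4), $H_0$ fails in at least $\Gamma J$ clusters and for at least $\Delta N$ individuals, and*

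$$\Delta\ge\Delta_{\rm ind}\ge|\tau_Y|-\tau_D.$$

*Under (A4.1), with a complier in every cluster, each of the bounds $\Gamma J$ and $\Delta N$ is attained by a population that satisfies (A2)–(A5) and has the same $(P_0,P_1)$.*

Under one-sided noncompliance and non-negative spillovers, it follows that $\overline{\rm PE}^{\rm NT}\ge\Delta/(1-\tau_D)$. The lower bound of Kang and Keele (2018) is the same expression with $(\tau_Y-\tau_D)_+$ in place of $\Delta$.

## 4. Inference

### 4.1. Randomization Tests

Let $\mathbf X=(X_1,\ldots,X_J)$ be the observed tables. For a family $\Phi$ of functions that are increasing in $\preceq$, let

$$T(\mathbf z,\mathbf X)=\sup_{f\in\Phi}\Big\{\frac1{J-m}\sum_{j:z_j=0}f(X_j)-\frac1m\sum_{j:z_j=1}f(X_j)\Big\}.$$

The $p$-value is the probability that $T(\mathbf Z^*,\mathbf X)\ge T(\mathbf Z,\mathbf X)$, where $\mathbf Z^*$ is a fresh draw from (A1) and the data are held fixed.

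Although $H_0$ is not sharp, this test is valid in finite samples. The principle is known: see Caughey et al. (2023) for bounded null hypotheses, and the preprint *Permutation Tests for Compatibility* (2026) for a general treatment that covers IV validity. The test remains valid for unequal cluster sizes if each $f$ is increasing on tables of each size. Theorem 1 then applies to each size separately.

To specify the families we use, define

$$c(x,x')=\delta(x,x')-r(x')+r(x)=\sum_{y}\big\{(x'_{0y}-x_{0y})_++(x_{1y}-x'_{1y})_+\big\},\tag{6}$$

which is zero exactly when $x\preceq x'$. Also let $S(x)=\{x_{01},\ldots,n-x_{00}\}$.

| Noncompliance | Family $\Phi$ for $\Gamma$ | Family $\Phi$ for $\Delta$ |
|---|---|---|
| Two-sided | indicators of the $U_M$ | all $f$ with $f(x)-f(x')\le c(x,x')/n$ |
| One-sided | indicators of $\{S(x)\not\subseteq K\}$ for $K\subseteq\{0,\ldots,n\}$ | indicators of $\{S(x)\not\subseteq K\}$ for intervals $K$ |

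There is no need to list the matrices. Suppose $m=J/2$, and join a control cluster to a treated cluster whenever the table of the former precedes that of the latter. The two-sided statistic for $\Gamma$ is the fraction of control clusters left out of a maximum matching. The two-sided statistic for $\Delta$ is the sample version of $W-\tau_D$, which is an assignment problem.

### 4.2. Detection Boundaries

Let the *two-sided class* consist of the populations satisfying (A2)–(A5) with a complier in every cluster. Let the *one-sided class* consist of those that also satisfy (A4.1). For each class and each measure $\theta\in\{\Gamma,\Delta\}$, define $\rho$ as follows.

| Class | $\theta=\Gamma$ (clusters) | $\theta=\Delta$ (individuals) |
|---|---|---|
| Two-sided | $\min\{1,\ n/\sqrt J\}$ | $\min\{\sqrt{n/J},\ J^{-1/3}\}$ |
| One-sided | $\min\{1,\ \sqrt{n/J}\}$ | $J^{-1/2}$ |

**Theorem 4.** *Assume (A1) with $m=J/2$ and fix $\alpha\in(0,1)$. Let $J\to\infty$, with $n=n_J\ge4$ varying arbitrarily. The following hold in each of the four cases.*

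*(a) The corresponding test of Section 4.1 has level $\alpha$ for every $J$. Its power tends to one along any sequence of populations in the class with $\theta/\rho\to\infty$.*

*(b) If $\varepsilon_J/\rho\to0$, then for any level $\alpha$ tests based on the full individual-level data, the infimum of the power over populations in the class with $\theta\ge\varepsilon_J$ is at most $\alpha+o(1)$. For $n\ge10$, this remains true within the populations with $\tau_D\ge1/2$.*

The rate $n/\sqrt J$ is of the order of $\sqrt{(\log a_{n+2})/J}$. The number of matrices is therefore a real statistical cost: to guarantee detection of a fixed violation $\Gamma$, a trial needs on the order of $n^2$ clusters. This is feasible for households but not for schools. For large clusters, $\Delta$ is the useful measure, since its boundary tends to zero uniformly in $n$.

## 5. Illustration: A Spillover That Individual-Level Analysis Misses

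Consider a hypothetical deworming trial in 60 households of four children, with 30 households in each arm. In 15 control households every child is infected, and in the other 15 none is. In each treated household, three children take the medication, one refuses, and none is infected.

The standard analysis gives $\hat\tau_Y=1/2$, $\hat\tau_D=3/4$ and $\hat\tau=2/3$. The inequalities (1) hold, and the estimated bounds of Kang and Keele (2018) for the never-taker spillover are $[0,1]$.

Now take $s=1$ and $t=4$ in (4). Every treated household contains an untreated child who is free of infection, but only half of the control households do. The sample values are $\hat\Gamma=1/2$ and $\hat\Delta=1/8$, so at least half of the never-takers are estimated to be affected.

Under re-randomization, the matching statistic reaches $1/2$ only in one of three events:

- the 15 infected households all fall in one arm;
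- the other 15 original controls all fall in the treated arm;
- at least 23 originally treated households fall in the control arm.

Adding the hypergeometric probabilities gives $p<10^{-4}$.

## 6. Conclusion

We characterized the evidence that a CRT with noncompliance can give against the absence of spillovers. The four classical instrumental inequalities are the first case of a family indexed by alternating sign matrices. Almost all of this family is needed, and it can be tested at the optimal rate by randomization tests.

The results have limits. Compatibility with $H_0$ does not show that spillovers are absent, and covariates would supply further inequalities. The boundaries in Theorem 4 are worst-case rates for finite populations with equal cluster sizes. We have not determined how they change if $\Gamma$ and $\Delta$ refer to a superpopulation, or if compliance is known to be high in every cluster.

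## Appendix A: Proofs of Key Theorems

Write $e_{dy}$ for the table with one person, in cell $dy$. A *move* transfers one person from an untreated cell to a treated cell. Then $x\preceq x'$ exactly when a sequence of moves leads from $x$ to $x'$.

The minimal tables are $\beta_s=se_{01}+(n-s)e_{00}$ for $s=0,\ldots,n$, and $\beta_s\preceq x$ exactly when $s\in S(x)$. Each $S(x)$ is a nonempty interval, and $x\preceq x'$ implies $S(x)\subseteq S(x')$. The *support* of a down-set $I$ is $\{s:\beta_s\in I\}=\bigcup_{x\in I}S(x)$.

**Lemma 1.**

*(a) A cluster satisfying (A4) and $H_0$ can have control table $x$ and treated table $x'$ if and only if $x\preceq x'$.*

*(b) If $r(x)<r(x')$, some cluster satisfying (A3)–(A5), with a complier, has control table $x$ and treated table $x'$.*

*(c) The maximum of $J\{P_0(U)-P_1(U)\}$ over up-sets $U$ equals the minimum over $\pi$ of the number of $j$ with $X_j^{(0)}\not\preceq X_{\pi(j)}^{(1)}$.*

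*Proof.* (a) In such a cluster, noncompliers keep their cells and each complier makes one move. Conversely, take $x'_{0y}$ never-takers and $x_{1y}$ always-takers with outcome $y$. Make the rest compliers, with $x_{0y}-x'_{0y}$ of them having outcome $y$ under control and $x'_{1y}-x_{1y}$ under treatment.

(b) Take $r(x)$ always-takers and $r(x')-r(x)$ compliers, and make the rest never-takers. For every member, either own receipt or the number of treated peers differs between the arms. Hence (A3) and (A5) leave both outcomes free.

(c) By the deficiency form of Hall's theorem, the minimum equals the largest excess of a set of control tables over the treated tables lying above at least one of them. Those treated tables are the ones in the up-set generated by the set. Enlarging the set to all control tables in that up-set can only increase the excess. ∎

**Proof of Theorem 1.** Put $p=n+2$. For $0\le i,k\le p$, let $\ell(i,k)=\max(0,i+k-p)$ and $u(i,k)=\min(i,k)$. These agree on the boundary of the square. Each increases by 0 or 1 when $i$ or $k$ increases by one.

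A matrix is an ASM exactly when its partial row and column sums lie in $\{0,1\}$ and its full row and column sums equal one. Hence $M\mapsto R_M$ is a bijection onto the integer arrays $R$ that equal $\ell=u$ on the boundary and have all increments in $\{0,1\}$ (Robbins and Rumsey, 1986). Such arrays satisfy $\ell\le R\le u$.

Give tables the coordinates $(i,k,h)$, where

$$x_{11}=h,\quad x_{01}=i-1-h,\quad x_{00}=k-1-h,\quad x_{10}=p-i-k+h.$$

A triple is a table exactly when $\ell(i,k)\le h<u(i,k)$. The four moves send $(i,k,h)$ to

$$(i+1,k,h+1),\quad(i,k+1,h+1),\quad(i-1,k,h),\quad(i,k-1,h).$$

By the increment condition, $U_M=\{h\ge R_M(i,k)\}$ is closed under all four moves, so it is an up-set. Since $\ell\le R_M\le u$, the set $U_M$ determines $R_M$, and the map is injective.

Conversely, let $U$ be an up-set. For fixed $(i,k)$, the tables form a chain increasing in $h$. So $U=\{h\ge R(i,k)\}$ for a unique integer array with $\ell\le R\le u$. By the symmetry between $i$ and $k$, it suffices to check the increments in $i$.

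- Suppose $h:=R(i+1,k)<R(i,k)$. Then $\ell(i,k)\le\ell(i+1,k)\le h<u(i,k)\le u(i+1,k)$. So $(i+1,k,h)$ is a table in $U$ and $(i,k,h)$ is a table outside $U$. This contradicts closure under the third move.
- Suppose $R(i+1,k)>h+1$, where $h:=R(i,k)$. Then $\ell(i+1,k)\le\ell(i,k)+1\le h+1<u(i+1,k)\le u(i,k)+1$. So $(i,k,h)$ is a table in $U$ and $(i+1,k,h+1)$ is a table outside $U$. This contradicts closure under the first move.

Thus $R=R_M$ for some ASM $M$.

By Lemma 1(a), compatibility means that some $\pi$ has $X_j^{(0)}\preceq X_{\pi(j)}^{(1)}$ for all $j$. By Lemma 1(c), this is equivalent to (3). Finally, the differences $r(X^{(1)}_{\pi(j)})-r(X_j^{(0)})$ sum to $N\tau_D$ for every $\pi$, so

$$W-\tau_D=\min_\pi\frac1N\sum_jc\big(X_j^{(0)},X_{\pi(j)}^{(1)}\big).\tag{7}$$

By (6), this vanishes exactly when such a $\pi$ exists. ∎

**Proof of Corollary 1.** For $K\subseteq\{0,\ldots,n\}$, the set $\{S(x)\subseteq K\}$ is a down-set. Let $v(K)=P_1(S\subseteq K)-P_0(S\subseteq K)$. Any down-set with support $K$ is contained in $\{S\subseteq K\}$. It has the same $P_0$-probability, because $P_0$ is carried by the $\beta_s$. Therefore

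$$\Gamma=\max_Kv(K).\tag{8}$$

Since $S(x)$ is an interval, $v(K)$ is the sum of $v$ over the maximal intervals of $K$. Finally, (4) states that $v(\{s,\ldots,t\})\le0$. ∎

**Proof of Theorem 2.** (a) The set $\mathcal X_n$ is connected, because every table lies above some $\beta_s$ and consecutive $\beta_s$ have a common upper bound. Let $U$ be an up-set other than $\emptyset$ and $\mathcal X_n$.

The components of $U$ are up-sets, and its inequality is the sum of theirs. Suppose next that $U$ is connected and that its complement has components $I_1,\ldots,I_q$. These are down-sets, and the inequality for $U$ is the sum of those for the up-sets $I_l^c$. Each $I_l^c$ is connected, because every component contains a table comparable to one in $U$. So every inequality is a sum of inequalities whose up-set and complement are both connected, and no other inequality is essential.

Conversely, suppose $U$ and $U^c$ are connected. Take one cluster with tables $(x,x')$ for every pair $x\prec x'$ lying within $U$ or within $U^c$. Add one extra cluster whose control table is in $U$ and whose treated table is not. Then $J\{P_0(U)-P_1(U)\}=1$.

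Now let $V\ne U$ be an up-set and consider the contributions to $J\{P_0(V)-P_1(V)\}$. The extra cluster contributes at most 1 and every other cluster at most 0. If $V$ splits $U$ or $U^c$, connectedness provides a cluster that contributes $-1$. Otherwise $V\in\{\emptyset,\mathcal X_n,U^c\}$, and the extra cluster contributes at most 0. In both cases the inequality for $V$ holds.

(b) Comparable tables have nested intervals $S(x)$. Hence the components of a down-set are connected down-sets whose supports are disjoint intervals. Conversely, connected down-sets with disjoint supports are the components of their union.

For $K=\{s,\ldots,t\}$, subtracting $se_{01}+(n-t)e_{00}$ is an order isomorphism from $\{S\subseteq K\}$ to $\mathcal X_{|K|-1}$. So the number of connected down-sets with support exactly $K$ depends only on $k=|K|$. Call it $b_k'$.

A down-set of $\mathcal X_{k-1}$ is thus a division of $k$ positions into single vacant positions and intervals, with a connected down-set on each interval. There are $a_{k+1}$ such down-sets, by Theorem 1 for $k\ge2$ and directly for $k\le1$. Hence the $b_k'$ satisfy (5), and $b'_k=b_k$. The number of connected down-sets of $\mathcal X_n$ is therefore

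$$C_n=\sum_{k=1}^{n+1}(n+2-k)b_k.$$

The remaining $a_{n+2}-1-C_n$ nonempty down-sets are disconnected. Exchanging treated and untreated cells reverses the order, so equally many nonempty up-sets are disconnected.

We claim that, for $n\ge2$, a nonempty down-set $I$ and its nonempty complement cannot both be disconnected. Suppose $I$ is disconnected, and let $s\le n-1$ be the right end of the leftmost support among its components. No $x\in I$ has $\{s,s+1\}\subseteq S(x)$, so

$$x_{01}\le s,\quad x_{00}\le n-1-s\quad\Longrightarrow\quad x\notin I.$$

If $I^c$ is also disconnected, symmetry gives $0\le t\le n-1$ such that

$$x_{11}\le t,\quad x_{10}\le n-1-t\quad\Longrightarrow\quad x\in I.$$

The four upper limits sum to $2n-2\ge n$. Some table therefore satisfies all four, which is a contradiction. By part (a),

$$F_n=(a_{n+2}-2)-2(a_{n+2}-1-C_n)=2C_n-a_{n+2}.$$

(c) From (2),

$$\frac{a_{p+2}\,a_p}{a_{p+1}^2}=\frac{3(3p+2)(3p+4)}{4(2p+1)(2p+3)},$$

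which exceeds one and tends to $27/16$. So $a_p$ is log-convex, $a_{p+1}/a_p$ grows exponentially, and $\log a_p\sim p^2\log(3\sqrt3/4)$.

Cutting at $s$ as in part (b), the number of disconnected down-sets is at most

$$\sum_{s=0}^{n-1}a_{s+2}\,a_{n-s+1}\le2n\,a_{n+1}=o(a_{n+2}).$$

Hence $F_n\sim a_{n+2}$.

By Lemma 1(b), the population in part (a) can be chosen to satisfy (A2)–(A5), with a complier in every cluster, whenever some $x\in U$ and $x'\notin U$ have $r(x)<r(x')$. If there is no such pair, then $U$ is determined by $r_0=\min_Ur$ and by its intersection with the layer $\{r=r_0\}$. That layer has $(r_0+1)(n-r_0+1)\le(n+2)^2/4$ tables. So there are at most $(n+1)2^{(n+2)^2/4}$ exceptional up-sets. This is $o(a_{n+2})$ because $2^{1/4}<3\sqrt3/4$. ∎

**Proof of Theorem 3.** Let $q=\lfloor(n-1)/2\rfloor$ and $J=2^{q-1}$. In both populations, for each even $i$ in $\{0,\ldots,q\}$, give $\binom qi$ clusters the treated table

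$$e_{11}+2i\,e_{01}+(n-1-2i)e_{00},$$

for which $S=\{2i,2i+1\}$. In the first population, these clusters have control table $\beta_{2i}$, so it can be taken to be null. In the second, the control tables are $\beta_{2i}$ for odd $i$, each used $\binom qi$ times and allotted arbitrarily. Lemma 1(b) provides such a population, and none of its control tables precedes a treated table.

The distributions $P_1$ agree. Under control, the probability of any given outcome pattern for $q-1$ members sampled from $\beta_{2i}$ is a polynomial $g(i)$ of degree at most $q-1$. Since $\sum_i(-1)^i\binom qig(i)=0$, the two populations give the same probability. ∎

**Proof of Corollary 2.** The bound $\Gamma J$ follows from Lemma 1(a) and (c), with $\pi$ the identity.

In cluster $j$, at least $\delta(X_j^{(0)},X_j^{(1)})$ members change cells, and exactly $r(X_j^{(1)})-r(X_j^{(0)})$ are compliers. So $H_0$ fails for at least $c(X_j^{(0)},X_j^{(1)})$ members, and (7) gives the bound $\Delta N$.

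Since $c$ is convex, (7) is at least $c(p_0,p_1)=\Delta_{\rm ind}$. Also $c(p_0,p_1)=\delta(p_0,p_1)-\tau_D\ge|\tau_Y|-\tau_D$.

For attainment, pair the tables by a minimizing $\pi$ in Lemma 1(c) or in (7). Every pair has $r(x)=0<r(x')$, so Lemma 1(b) applies. Let $\min(x_{0y},x'_{0y})$ never-takers have outcome $y$ in both arms. Then exactly $c(x,x')$ never-takers are affected. ∎

**Proof of Theorem 4(a).** *Level.* Let $t(\mathbf z)$ be the statistic computed from the tables that assignment $\mathbf z$ would actually produce. In a null population, $X_j^{(0)}\preceq X_j\preceq X_j^{(1)}$. Hence $t(\mathbf z)\le T(\mathbf z,\mathbf X)$, with equality at $\mathbf z=\mathbf Z$. The $p$-value is therefore at least $\Pr\{t(\mathbf Z^*)\ge t(\mathbf Z)\mid\mathbf Z\}$, which is a valid $p$-value.

*Signal.* Let $\theta_\Phi=\sup_{f\in\Phi}(P_0f-P_1f)$. We show that $\theta_\Phi\ge\theta$.

For $\Gamma$, this follows from the definition and from (8). For $\Delta$ in the two-sided case, $f\in\Phi$ exactly when $nf-r$ is 1-Lipschitz for $\delta$. Kantorovich–Rubinstein duality then gives $\theta_\Phi=W-\tau_D$.

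For $\Delta$ in the one-sided case, take any $f$ in the two-sided family and put $\varphi(s)=f(\beta_s)$. Then $|\varphi(s+1)-\varphi(s)|\le1/n$. Also $f(x)\ge\max_{s\in S(x)}\varphi(s)$, with equality $P_0$-almost surely. Hence

$$P_0f-P_1f\le\int_{\min\varphi}^{\max\varphi}v(\{\varphi\le t\})\,dt.$$

For $t<\max\varphi$, the number of maximal intervals of $\{\varphi\le t\}$ is at most the number of steps at which $\varphi$ crosses $t$. That number integrates to $\sum_s|\varphi(s+1)-\varphi(s)|\le1$. So $\Delta$ is at most the maximum of $v$ over intervals, which is $\theta_\Phi$.

*Noise.* Let $\kappa=\sup_QE\sup_{f\in\Phi}|Q_mf-Qf|$, where $Q_m$ is the empirical distribution of $m$ independent draws from a distribution $Q$ on $\mathcal X_n$. We show that $\kappa\le C\rho$ for an absolute constant $C$.

For a finite family of indicators, Hoeffding's maximal inequality gives

$$\kappa\le\min\Big\{1,\sqrt{\log(2|\Phi|)/(2m)}\Big\}.$$

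This settles both cases for $\Gamma$, where $|\Phi|$ is at most $a_{n+2}$ and $2^{n+1}$, respectively. The interval family consists of complements of quadrants in $(x_{01},x_{00})$. It has bounded VC dimension, so $\kappa\le Cm^{-1/2}$ (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14).

For the remaining family, we use the dyadic argument of Dudley (1969). Embed tables in $[0,1)^3$ as $(x_{01},x_{10},x_{11})/(n+1)$. Each $f\in\Phi$ is then 12-Lipschitz in the maximum norm. Choose one table in each nonempty dyadic cube of side $2^{-l}$, and let $f_l$ take the value of $f$ at that table throughout the cube.

The function $f_0$ is constant. The difference $f_l-f_{l-1}$ is constant on each of the $8^l$ cubes and is bounded by $24\cdot2^{-l}$. By the Cauchy–Schwarz inequality, $E\sum_{\rm cubes}|Q_m-Q|\le(8^l/m)^{1/2}$. So for every $L$,

$$\kappa\le C\big(2^{-L}+2^{L/2}m^{-1/2}\big).$$

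The first term is absent when $2^L\ge n+1$, since then $f_L=f$. Taking $2^L\asymp m^{1/3}$, or the least $L$ with $2^L\ge n+1$, gives $\kappa\le C\rho$.

*Power.* The expectation of a convex function of a vector-valued sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4; van der Vaart and Wellner, 1996, Appendix A.1). Applying this to each arm gives

$$E|T(\mathbf Z,\mathbf X)-\theta_\Phi|\le2\kappa,\qquad E\big\{|T(\mathbf Z^*,\mathbf X)|\,\big|\,\mathbf X\big\}\le2\kappa.$$

By Markov's inequality, $T(\mathbf Z,\mathbf X)\ge\theta_\Phi/2$ with probability at least $1-4\kappa/\theta_\Phi$. On that event, the $p$-value is at most $4\kappa/\theta_\Phi$, which tends to zero. ∎

**Proof of Theorem 4(b).** We construct two random populations that generate identically distributed data.

*Construction.* Let $V\subseteq\mathcal X_{n-1}$ consist of $k$ disjoint pairs of tables, with $1\le k\le J/2$. Suppose that the two tables in each pair have the same $r$, and that distinct tables of $V$ are at distance $\delta\ge s\ge3$. Draw $w_1,\ldots,w_J$ independently and uniformly from $V$, and set

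$$X_j^{(0)}=w_j+e_{00},\qquad X_j^{(1)}=w_j'+e_{11}.$$

Under the null prior, $w_j'=w_j$. Under the alternative prior, $w'_j$ is $w_j$ or its partner according to an independent fair coin.

In each cluster, list the single complier first, then $r(w_j)$ always-takers, then the never-takers. Within each type, sort the outcomes in each arm. As in Lemma 1(b), these populations belong to the two-sided class. They belong to the one-sided class if $r=0$ on $V$. Those drawn from the null prior satisfy $H_0$.

Given $\mathbf Z$, under either prior, the data of each cluster are the same fixed function of an independent uniform element of $V$. Hence a level $\alpha$ test has average power at most $\alpha$ under the alternative prior. It remains to show that $\theta\ge\varepsilon_J$ with probability tending to one under that prior.

*Separation.* Let $B$ be the total variation distance between the empirical distributions of the $w_j$ and the $w_j'$. Every $\pi$ has at least $JB$ indices with $w_j\neq w'_{\pi(j)}$. The distance $\delta(X_j^{(0)},X^{(1)}_{\pi(j)})$ is at least $s-1$ at these indices and equals 1 at the others. Since $N\tau_D=J$,

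$$\Delta\ge(s-2)B/n.$$

If $r$ is constant on $V$, a control table precedes a treated table only when their distance is 1. In that case Lemma 1(c) gives $\Gamma\ge B$.

We have $B=J^{-1}\sum_{l=1}^k|G_l|$, where $G_l$ is the difference between the two counts of the first table in pair $l$. Each $G_l$ is a sum of $J$ independent symmetric variables in $\{-1,0,1\}$, each nonzero with probability $1/(2k)$. Put $\lambda=J/(2k)\ge1$. Then $EG_l^2=\lambda$ and $EG_l^4\le\lambda+3\lambda^2\le4\lambda^2$. Hölder's inequality gives $E|G_l|\ge\sqrt\lambda/2$, so

$$EB\ge\sqrt{k/(8J)}.$$

Changing one cluster changes $B$ by at most $2/J$, so the bounded differences inequality for variances gives ${\rm Var}\,B\le1/J$. It follows that

$$\Pr\big(B\ge\eta_J\sqrt{k/J}\big)\to1\quad\text{whenever }\eta_J\to0.\tag{9}$$

Indeed, along subsequences with $k\to\infty$, this follows from Chebyshev's inequality. Along subsequences with $k$ fixed, it follows from the central limit theorem for $G_1$.

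*Choice of $V$.* For $3\le s\le n-1$, let $q=\lfloor(n-1)/s\rfloor$. The map $u\mapsto su+(n-1-sq)e_{00}$ embeds $\mathcal X_q$ in $\mathcal X_{n-1}$ with separation $s$. The layer $\{r=i\}$ of $\mathcal X_q$ has $(i+1)(q-i+1)\ge2$ tables, so at least two thirds of each layer can be paired. Form as many pairs as possible, up to $J/2$, from the following layers.

| Case | $s$ | Layers used | Order of $k$ |
|---|---|---|---|
| Two-sided, $\Gamma$ | $3$ | $i=\lfloor q/2\rfloor$ | $\min(n^2,J)$ |
| One-sided, $\Gamma$ | $3$ | $i=0$ | $\min(n,J)$ |
| Two-sided, $\Delta$ | $\max\{3,\lfloor(n-1)J^{-1/3}\rfloor\}$ | all | $q^3\asymp\min(n^3,J)$ |
| One-sided, $\Delta$ | $n-1$ | $i=0$ | $1$ |

In the first two rows, $\sqrt{k/J}\asymp\rho$. In the last two, $(s-2)/n\asymp1/q$ and $q^{-1}\sqrt{k/J}\asymp\rho$. The claim now follows from (9).

*High overall compliance.* For $n\ge10$, let $n'=\lfloor(n-1)/3\rfloor\ge3$. Apply the construction to half of the clusters, with $V\subseteq\mathcal X_{n'}$. Fill each of these clusters with $n-1-n'\ge2n'$ further never-takers whose outcome is always 1. Give the other half the control table $ne_{00}$ and the treated table $ne_{10}$. Then $\tau_D\ge1/2$.

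Matching $ne_{00}$ to a treated table from the first half costs $c\ge2n'$. Any match within the first half costs at most $2n'$, and any match within the second half costs zero. So undoing two opposite matches between the halves increases neither the total cost nor the number of matches with positive cost. By (7) and Lemma 1(c), $\Gamma$ and $\Delta$ are half of their values on the first half, and the same rates follow. ∎

## References

Aronow, P. M. (2012). A general method for detecting interference between units in randomized experiments. *Sociol. Methods Res.* **41**, 3–16.

Artstein, Z. (1983). Distributions of random sets and random selections. *Israel J. Math.* **46**, 313–324.

Athey, S., Eckles, D. and Imbens, G. W. (2018). Exact p-values for network interference. *J. Amer. Statist. Assoc.* **113**, 230–240.

Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. *J. Amer. Statist. Assoc.* **92**, 1171–1176.

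Bhandari, S., Li, F. and Daniels, M. J. (2026). A Bayesian machine learning approach to direct and spillover effects in cluster-randomized trials with noncompliance. arXiv:2610.27425.

Boushehrian, A., Badri, M. R., Akbari, S. and Kiyavash, N. (2026). Fundamental limits and optimal methods for sharp analytical causal bounds in instrumental variable models. arXiv:2604.12802.

Caughey, D., Dafoe, A., Li, X. and Miratrix, L. (2023). Randomisation inference beyond the sharp null: bounded null hypotheses and quantiles of individual treatment effects. *J. R. Stat. Soc. Ser. B* **85**, 1471–1491.

Dudley, R. M. (1969). The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* **40**, 40–50.

Elkies, N., Kuperberg, G., Larsen, M. and Propp, J. (1992). Alternating-sign matrices and domino tilings (Part I). *J. Algebraic Combin.* **1**, 111–132.

Forastiere, L., Mealli, F. and VanderWeele, T. J. (2016). Identification and estimation of causal mechanisms in clustered encouragement designs. *J. Amer. Statist. Assoc.* **111**, 510–525.

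Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

Kaido, H. and Ponomarev, K. (2025). Testing exclusion and shape restrictions in potential outcomes models. arXiv:2512.20851.

Kang, H. and Keele, L. (2018). Spillover effects in cluster randomized trials with noncompliance. arXiv:1808.06418.

Kitagawa, T. (2015). A test for instrument validity. *Econometrica* **83**, 2043–2063.

Kwon, S. and Roth, J. (2026). Testing mechanisms. arXiv:2404.11739, version of February 2026.

Lascoux, A. and Schützenberger, M.-P. (1996). Treillis et bases des groupes de Coxeter. *Electron. J. Combin.* **3**(2), R27.

Luo, Y. and Wang, H. (2018). Identifying and computing the exact core-determining class. Working paper.

Park, C. and Kang, H. (2023). Assumption-lean analysis of cluster randomized trials in infectious diseases for intent-to-treat effects and network effects. *J. Amer. Statist. Assoc.* **118**, 1195–1206.

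*Permutation Tests for Compatibility* (2026). arXiv:2612.27481.

Robbins, D. P. and Rumsey, H. (1986). Determinants and alternating sign matrices. *Adv. Math.* **62**, 169–184.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* **36**, 423–439.

Striker, J. (2011). A unifying poset perspective on alternating sign matrices, plane partitions, Catalan objects, tournaments, and tableaux. *Adv. Appl. Math.* **46**, 583–609.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Zeilberger, D. (1996). Proof of the alternating sign matrix conjecture. *Electron. J. Combin.* **3**(2), R13.
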